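# The priors behind nonparametric predictive inference, and the ties they force

Claude

*Autonomous unpublished manuscript*

Nonparametric predictive inference (NPI) is usually presented as an alternative to models based on a set of priors. We ask which countably additive priors agree with its one-step-ahead predictions for every sample. For finitely many categories, those concentrated on the open simplex form a multivariate bounded derivative model, whose posterior envelope is exactly the NPI of Coolen and Augustin. A similar representation holds for real-valued data, if ties are allowed in Hill's assumption $A_{(n)}$. Our main result measures how many ties are needed. Suppose that, for every $n$, the predictive distribution function is almost surely within $c/n$ of the empirical one, where $c\ge1$. Then two observations coincide with probability at least $e^{-Cc}$, and the expected number of distinct values among $n$ observations is at most $\exp(C\sqrt{c\log n})$, with $C$ an absolute constant. The order of the latter exponent is sharp for $c\le\log n$, and the order $\sqrt{\log n}$ is attained almost surely by a single prior that obeys Hill's rule. If the rule is imposed only up to a fixed sample size, ties can be made arbitrarily unlikely. The upper bound adapts the recursive colouring recently used to prove that Thompson's group $F$ is nonamenable.

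**Keywords:** Prior ignorance, nonparametric predictive inference, bounded derivative model, exchangeability, lower and upper expectations.

**AMS Subject Classification:** 62C10; 62G99; 60G09.

## 1. Introduction

Imprecise probability offers two ways to predict an observation when there is almost no prior information. The first is to update a large set of priors by Bayes' rule and report lower and upper expectations [1]. Examples are the imprecise Dirichlet model (IDM) [2] and the bounded derivative model (BDM) [3]. The second dispenses with priors. Hill's assumption $A_{(n)}$ [4] gives the same probability to each of the $n+1$ intervals determined by the data, and *nonparametric predictive inference* (NPI) [5, 6] takes the bounds implied by assumptions of this kind.

The second way is known to conflict with ordinary Bayesian inference. Hill [4] showed that no countably additive exchangeable law without ties satisfies $A_{(n)}$, although finitely additive ones do [7, 8]. The obstruction has recently been revisited for conformal prediction [9], while [10] keeps Hill's rule and settles for asymptotic exchangeability.

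Benavoli and Zaffalon [11] found an unexpected link between the two approaches. They model ignorance in an exponential family by the improper priors $\exp(\ell^Tw)$, where $w$ is the natural parameter and $\ell$ ranges over a convex set $\mathbb L$. When the posteriors are proper, their means fill the set $\hat y_n+\mathbb L/n$, where $\hat y_n$ is the sample mean. For categorical data and a suitable $\mathbb L$, these inferences coincide with NPI once every category has been observed. They remark that their model could reproduce the treatment of unobserved categories only by letting the priors depend on the data [11, Sec. 7.3].

This suggests a converse question. *Which priors keep their predictions inside the NPI bounds, or inside $\hat y_n+\mathbb L/n$, whatever the data, and what can such priors believe?*

We first answer it for finitely many categories. The priors on the open simplex with this property are those whose log-density has its gradient in $\mathbb L$ (Theorem 3.4). It follows that one-step-ahead NPI for a known number of categories is the posterior envelope of a fixed set of proper priors, for all samples. The same holds on the real line, if the intervals are closed and we update the priors that give the sample positive probability.

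By Hill's theorem, these priors on the real line must produce ties. The main contribution of the paper is to determine how many. Let $K_n$ be the number of distinct values among $n$ observations. We prove that
$$
\log\,\sup E[K_n]\ \asymp\ \sqrt{\log n}\qquad(n\to\infty),
$$
where the supremum is over all priors that obey Hill's rule, with ties allowed, at every sample size (Theorems 4.5 and 5.2). Thus no such prior has $E[K_n]$ growing like a power of $n$, although some exceed every power of $\log n$. Moreover, under all of them $P(Y_1=Y_2)$ is at least one absolute positive constant. The upper bounds extend to every prior whose predictive distribution function always stays within $c/n$ of the empirical one. They need the rule at unboundedly many sample sizes: if it is imposed only for $n\le N$, the first $N$ observations can be distinct with probability arbitrarily close to one (Proposition 6.1). We do not determine the best constants.

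The proof borrows two ideas. One is the recursive colouring by points of a Hilbert ball with which OpenAI [12] proved that Thompson's group $F$ is nonamenable; see also [13]. We use a continuous version of it. The other is to detect a perturbation made at a random location, as in the recent lower bounds for differentially private counting [14, 15]. We compare our result with those bounds in Section 7.2.

**Notation.** All priors are countably additive probability measures. Given $Q$, the observations $Y_1,Y_2,\dots$ are i.i.d. with distribution $Q$, and $Y^n=(Y_1,\dots,Y_n)$. Lower and upper probabilities are denoted by $\underline P$ and $\overline P$. Logarithms are natural, and $|I|$ is the length of an interval $I$.

## 2. Agreement with Nonparametric Predictive Inference

Consider real observations with order statistics $y_{(1)}\le\dots\le y_{(n)}$, and put $y_{(0)}=-\infty$, $y_{(n+1)}=\infty$. Let $C_j=[y_{(j)},y_{(j+1)}]\cap\mathbb R$. The NPI lower expectation of a bounded Borel function $g$ of the next observation is
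$$
\underline E_{NPI}[g\,|\,y^n]=\frac1{n+1}\sum_{j=0}^n\inf_{C_j}g. \tag{1}
$$
Closing the intervals is what allows ties.

For a prior $\Pi$, write $F_n(x)=P(Y_{n+1}\le x\,|\,Y^n)$ and $R_n(x)=\#\{i\le n:Y_i\le x\}$. We consider two properties, each required almost surely for all $n\ge1$ and all $x\in\mathbb R$.

**(H) Hill's rule.** $\ 0\le (n+1)F_n(x)-R_n(x)\le1$.

**(E$_c$) Closeness to the data.** $\ |nF_n(x)-R_n(x)|\le c$.

The corresponding sets of priors are $\mathscr M_H$ and $\mathscr M_c$. Since $0\le F_n\le1$, we have $\mathscr M_H\subseteq\mathscr M_1$.

A distribution function satisfies the inequalities in (H) if and only if its quantile function maps $(\frac j{n+1},\frac{j+1}{n+1})$ into $C_j$ for every $j$. Hence (H) describes the mixtures $\frac1{n+1}\sum_jQ_j$ with $Q_j(C_j)=1$, whose lower envelope is (1). In the absence of ties, (H) is exactly $A_{(n)}$. Property (E$_c$) is the constraint $\hat y_n+\mathbb L/n$ of [11], with $\mathbb L$ a ball for the Kolmogorov distance.

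## 3. Near-Ignorance for Categorical Data

Let $\Delta$ be the simplex of chances $\theta=(\theta_1,\dots,\theta_d)$, $d\ge2$, and let $\Delta^\circ$ be its relative interior. The natural parameter $w_i=\log(\theta_i/\theta_d)$ identifies $\Delta^\circ$ with $\mathscr W=\{w\in\mathbb R^d:w_d=0\}$. We have $\theta=\nabla b(w)$, where $b(w)=\log\sum_ie^{w_i}$. Lebesgue measure $dw$ on $\mathscr W$ is Haldane's measure $\prod_{i=1}^d\theta_i^{-1}d\theta_1\cdots d\theta_{d-1}$.

For $v\in\mathbb R^d$, let $T_v\theta\in\Delta$ be proportional to $(\theta_ie^{v_i})_i$. This map translates $w$ and preserves every open face of $\Delta$. Counts are denoted by $\mathbf n=(n_1,\dots,n_d)$, with sum $n$.

Fix $s\ge0$ and a non-empty compact convex set $\mathbb L\subset\{\ell\in\mathbb R^d:\sum_i\ell_i=s\}$. Put $\sigma(v)=\max_{\ell\in\mathbb L}\ell^Tv$.

**Definition 3.1.** A prior on $\Delta$ is *$\mathbb L$-compatible* if $(n+s)E[\theta\,|\,\mathbf n]-\mathbf n\in\mathbb L$ for every $\mathbf n$ of positive probability, including $\mathbf n=0$. The set of compatible priors concentrated on $\Delta^\circ$ is denoted by $\mathscr M(\mathbb L)$.

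**Lemma 3.2.** *For a function $g$ on $\Delta$, put $g_v(\theta)=g(T_{-v}\theta)\,(\sum_j\theta_je^{-v_j})^{-s}$. If $\Pi$ is $\mathbb L$-compatible, then for all Borel $g\ge0$ and all $v\in\mathbb R^d$,*
$$
\int g_v\,d\Pi\le e^{\sigma(v)}\int g\,d\Pi. \tag{2}
$$

*Proof.* We have $(g_v)_{v'}=g_{v+v'}$. Let $D_vg=\frac d{dt}g_{tv}|_{t=0}$, a first-order differential operator on $\Delta$ with polynomial coefficients. For $g=\prod_i\theta_i^{n_i}$, we find $D_vg=v^T((n+s)\theta-\mathbf n)\,g$. Compatibility therefore gives
$$
\int D_vg\,d\Pi\le\sigma(v)\int g\,d\Pi
$$
for every monomial. The Bernstein polynomials of a non-negative $C^1$ function are non-negative combinations of monomials, and converge to it in $C^1$. So the inequality holds for all such functions. Applied to $g_{tv}$, it reads $\frac d{dt}\int g_{tv}\,d\Pi\le\sigma(v)\int g_{tv}\,d\Pi$, which gives (2) for smooth $g$. As (2) compares two finite measures, it extends to Borel $g$. □

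**Lemma 3.3.** *Let $\mu\ne0$ be a locally finite measure on $\mathscr W$ such that $\mu(A+v)\le e^{\sigma(v)}\mu(A)$ for all Borel $A$ and all $v\in\mathscr W$. Then $\mu=e^{\varphi(w)}dw$, where*
$$
\varphi(w+v)-\varphi(w)\le\sigma(v)\quad\text{for all }w,v. \tag{3}
$$

*Proof.* Let $B_\epsilon$ be the ball of radius $\epsilon$ in $\mathscr W$. The functions $\varphi_\epsilon(w)=\log(\mu(w+B_\epsilon)/\mathrm{vol}\,B_\epsilon)$ are finite and satisfy (3), so they are uniformly Lipschitz. Since $e^{\varphi_\epsilon}dw\to\mu$ vaguely as $\epsilon\to0$, they are locally uniformly bounded. A subsequence converges locally uniformly to the required $\varphi$. □

We extend $\varphi$ to $\mathbb R^d$ by $\varphi(w+t\mathbf 1)=\varphi(w)+st$. Then (3) holds on $\mathbb R^d$, and it implies $\nabla\varphi\in\mathbb L$ almost everywhere. For $d=2$, $s=0$ and symmetric $\mathbb L$, this is the condition that defines the BDM [3]. The next theorem is a set-valued counterpart of the characterization of conjugate priors by linear posterior means [16].

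**Theorem 3.4.** *The set $\mathscr M(\mathbb L)$ consists of the probability measures $\exp(\varphi(w)-sb(w))\,dw$ with $\varphi$ satisfying (3). If it is non-empty, then for every $\mathbf n$ with $n+s>0$, the closure of its set of posterior means is*
$$
\Delta\cap\frac{\mathbf n+\mathbb L}{n+s}. \tag{4}
$$

*Proof.* Let $\Pi\in\mathscr M(\mathbb L)$. Taking $g=e^{sb}I_A$ in (2) shows that $\mu=e^{sb}\Pi$ satisfies the hypothesis of Lemma 3.3. So $\Pi$ has the stated form.

Conversely, for a prior of this form the posterior density is proportional to $p(w)=\exp(\varphi(w)+\mathbf n^Tw-(n+s)b(w))$. Since $\log p$ is Lipschitz and $p$ is integrable, the partial derivatives of $p$ integrate to zero. This gives
$$
(n+s)E[\theta\,|\,\mathbf n]-\mathbf n=E[\nabla\varphi\,|\,\mathbf n]
$$
in the first $d-1$ coordinates. The last coordinates agree because both sides sum to $s$. The right-hand side belongs to $\mathbb L$.

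For the second statement, let $\varphi_0$ define a member of $\mathscr M(\mathbb L)$. Take $\ell\in\mathbb L$ such that $\mathbf n+\ell$ has positive components, and put
$$
\varphi_t(w)=\min\{\ell^Tw,\ \varphi_0(w)+t\},\qquad t>0.
$$
This function satisfies (3) and, after normalization, defines a proper prior. By monotone convergence, as $t\to\infty$ the posterior tends to the Dirichlet distribution with parameter $\mathbf n+\ell$, whose mean is $(\mathbf n+\ell)/(n+s)$. Thus every point of (4) in $\Delta^\circ$ is a limit of posterior means. These points are dense in the convex set (4), because the posterior mean under $\varphi_0$ is one of them. □

### 3.1 *A Known Number of Categories*

Take $s=0$ and $\mathbb L_{SYM}=\{\ell\in[-1,1]^d:\sum_i\ell_i=0\}$, the set used in [11, Sec. 7.3].

**Corollary 3.5.** *Suppose that $o\ge1$ categories have been observed, of which $r$ belong to a set $J$, and let $n_J=\sum_{i\in J}n_i$. The posterior envelope of $\mathscr M(\mathbb L_{SYM})$ is*
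$$
\underline P(Y_{n+1}\in J\,|\,\mathbf n)=\frac{n_J-\min(r,\ d-\#J)}n,\qquad
\overline P(Y_{n+1}\in J\,|\,\mathbf n)=\frac{n_J+\min(\#J,\ o-r)}n .
$$

*Proof.* The function $\min_{\ell\in\mathbb L_{SYM}}\ell^Tw$ satisfies (3) and is at most $-\max_i|w_i|$ on $\mathscr W$. So $\mathscr M(\mathbb L_{SYM})$ is non-empty. In (4), $\ell_i$ ranges over $[-1,1]$ for an observed category and over $[0,1]$ for an unobserved one, subject to $\sum_i\ell_i=0$. The set $J$ can gain at most $\#J$ and its complement can lose at most $o-r$. The smaller of these amounts can be transferred, which gives the upper probability. The lower one follows by taking complements. □

These are the NPI probabilities of [6], reproduced in [11, eq. (38)], including the case of unobserved categories. The priors do not depend on the data.

### 3.2 *Real-Valued Observations*

**Corollary 3.6.** *For every $y^n\in\mathbb R^n$ and bounded Borel $g$, the infimum of $E[g(Y_{n+1})\,|\,y^n]$ over the priors in $\mathscr M_H$ that give $y^n$ positive probability equals (1).*

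*Proof.* By (H), the infimum is at least (1). Conversely, choose any $z_j\in C_j$, and let $x_1<\dots<x_d$, $d\ge2$, include all the $y_i$ and $z_j$. For distributions on these points, (H) is compatibility with $s=1$ and
$$
\mathbb L=\Big\{\ell:\ \textstyle\sum_i\ell_i=1,\ \ 0\le\ell_1+\dots+\ell_j\le1\text{ for all }j\Big\}.
$$
The Dirichlet prior with parameters $1/d$ is compatible. The distribution $\frac1{n+1}\sum_j\delta_{z_j}$ belongs to (4), so by Theorem 3.4 it is a limit of predictive distributions. □

## 4. How Many Ties Are Necessary

For $v\in\mathbb R^d$, let $V(v)=\sum_{i<d}|v_{i+1}-v_i|$.

**Definition 4.1.** A prior on $\Delta^\circ$ is *$\Lambda$-regular* if it has a density $e^{\varphi(w)}$ with $|\varphi(w+v)-\varphi(w)|\le\Lambda V(v)$ for all $w,v\in\mathscr W$.

We will see that grouping the data turns a member of $\mathscr M_c$ into a mixture of $c$-regular priors. The main step is to show that under a regular prior the largest chance cannot be small, however large $d$ is.

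Call *configuration* a finite set $Z\subset[0,1]$ that contains $0$ and $1$, and let $\|Z\|$ be its largest gap. We identify $\theta\in\Delta^\circ$ with $Z=\{0,\theta_1,\theta_1+\theta_2,\dots,1\}$, so that $\|Z\|=\max_i\theta_i$.

For $\lambda>0$, let $\zeta_\lambda(y)=y$ for $y\le0$ and $\zeta_\lambda(y)=\lambda y$ for $y\ge0$. Given $u\in(0,1)$, define
$$
\chi(y)=\frac{u+\zeta_\lambda(y-u)}\kappa,\qquad\kappa=u+\lambda(1-u),\qquad S_\lambda(Z,u)=(\chi(Z),\chi(u)).
$$
So $S_\lambda$ stretches the part of $Z$ to the right of the mark $u$, and then renormalizes. With $\bar\lambda=\max(\lambda,1/\lambda)$, both $\kappa$ and the two slopes of $\chi$ lie in $[1/\bar\lambda,\bar\lambda]$.

We show that stretching changes probabilities by a bounded factor, and that stretching a fine configuration can be detected with an exponentially small error. The two facts together limit how fine the configuration can be.

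### 4.1 *The Cost of Stretching*

**Lemma 4.2.** *Let $Z$ have a $\Lambda$-regular law, and let $U$ be uniform on $(0,1)$ and independent of $Z$. For every Borel set $\mathcal A$,*
$$
P(S_\lambda(Z,U)\in\mathcal A)\le\bar\lambda^{\Lambda+1}P((Z,U)\in\mathcal A).
$$

*Proof.* Work on the event that $U$ falls in the $i$-th gap, which is preserved by $S_\lambda$. The mark splits $\theta_i$ into $\theta'+\theta''$, and so identifies $(Z,U)$ with a vector of $d+1$ chances. This change of variables is linear with unit Jacobian. The density of the new vector with respect to Haldane's measure on $d+1$ categories is therefore
$$
e^{\varphi(w)}\,\frac{\theta'\theta''}{\theta'+\theta''}.
$$
On this vector $S_\lambda$ acts as a translation of the natural parameter, so it preserves Haldane's measure.

It multiplies $\theta_j$ by $1/\kappa$ for $j<i$, by $\lambda/\kappa$ for $j>i$, and by an intermediate number for $j=i$. The resulting change $v$ of $w$ has $V(v)\le\log\bar\lambda$, so $e^\varphi$ changes by a factor of at most $\bar\lambda^\Lambda$. The second factor is increasing and homogeneous of degree one in $(\theta',\theta'')$, so it changes by a factor of at most $\bar\lambda$. □

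### 4.2 *Detection of Stretching*

The next lemma involves no prior.

**Lemma 4.3.** *There are a finite set $\mathscr S\subset(0,\infty)$ and constants $\gamma,m_0>0$ with the following property. For every real $m\ge m_0$ there is a Borel set $\mathcal B_m$ of marked configurations such that:*

*(i) for every configuration $Z$, the set $\{u\in(0,1):(Z,u)\in\mathcal B_m\}$ has Lebesgue measure at most $e^{-\gamma m}$;*

*(ii) if $\|Z\|\le e^{-3m}$, then for every $u\in(0,1)$ there is $\lambda\in\mathscr S$ with $S_\lambda(Z,u)\in\mathcal B_m$.*

*Proof.* Let $B$ be the closed unit ball of a separable infinite-dimensional real Hilbert space. By a theorem of Benyamini and Sternfeld [17], there is a Lipschitz map $f:B\to B$ with $\inf_x\|f(x)-x\|>0$. Fix a Lipschitz constant $L\ge1$ and a lower bound $\delta\in(0,1]$ for this infimum. Put
$$
\eta=\Big(\frac\delta{2L}\Big)^2,\qquad\rho=\frac\eta{100},\qquad\tau=\frac\eta{10},
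$$
and fix an integer $M\ge24L^2/(\rho\delta)$. Steps 1–3 adapt the argument of [12].

*Step 1: a colouring of intervals.* For $I=[y,y+r]\subset\mathbb R$ with $r>0$, and $0\le h\le1-\rho$, let $I_h=[y+hr,\,y+(h+\rho)r]$. Given $Z$, define $X_Z(I)\in B$ by
$$
X_Z(I)=\frac1{1-\rho}\int_0^{1-\rho}\mathbf 1\{\#(Z\cap I_h)\ge2\}\,f(X_Z(I_h))\,dh. \tag{5}
$$
The right-hand side is zero when $|I|$ is less than the smallest gap of $Z$. Since $|I_h|=\rho|I|$, equation (5) defines $X_Z$ by a finite recursion. This is where the finiteness of $Z$ is used. Put $G_Z(I)=f(X_Z(I))$.

By induction, $G_Z(I)$ is Borel in $(Z,I)$ and depends only on the relative position of $Z\cap I$ in $I$. In particular,
$$
G_{\chi(Z)}(\chi(I))=G_Z(I)\quad\text{whenever $\chi$ is affine on $I$}. \tag{6}
$$
For fixed $|I|$, (5) is a moving average of a $B$-valued function over a window of length at least $|I|/2$. Hence
$$
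\|G_Z(I+a)-G_Z(I)\|\le4L|a|/|I|. \tag{7}
$$

*Step 2: the colouring oscillates.* We drop the subscript $Z$. For $k=1,\dots,M$, let $I^k=I_h$ with $h=(k-1)(1-\rho)/M$, and let $I^{kj}=(I^k)^j$. Put $\hat X(I)=\frac1M\sum_kG(I^k)$.

Suppose that $I\subseteq[0,1]$ and $\rho^2|I|\ge3\|Z\|$. Then the indicator in (5) equals one for $I$ and for each $I^k$. By (7), on each of these intervals $X$ and $\hat X$ differ by at most $\epsilon=4L/(\rho M)$. Therefore
$$
\begin{aligned}
\delta\le\|X(I)-f(X(I))\|&\le\epsilon+\frac1M\sum_k\|f(X(I^k))-f(X(I))\|\\
&\le(1+2L)\epsilon+\frac LM\sum_k\|\hat X(I^k)-\hat X(I)\|.
\end{aligned}
$$
Our choice of $M$ gives $(1+2L)\epsilon\le\delta/2$. By the Cauchy–Schwarz inequality,
$$
\frac1M\sum_k\|\hat X(I^k)-\hat X(I)\|^2\ge\eta. \tag{8}
$$

*Step 3: correlations depend on the shape.* For a pair $\pi=(J,J')$ of non-degenerate compact intervals, define
$$
A_\pi(Z,u)=\frac1m\int_m^{2m}\big\langle G_Z(u+e^{-t}J),\,G_Z(u+e^{-t}J')\big\rangle\,dt\ \in[-1,1].
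$$
Let $D=[0,1]$. Assume that $\|Z\|\le e^{-3m}$, $u\le1-e^{-m}$ and $\rho^2e^m\ge3$. Then (8) applies to $I=u+e^{-t}D$ for every $t\in[m,2m]$. Expanding the squares and averaging over $t$ gives
$$
\eta\le\frac1{M^3}\sum_{k,j,j'}\Big(A_{(D^{kj},D^{kj'})}+A_{(D^j,D^{j'})}-2A_{(D^{kj},D^{j'})}\Big). \tag{9}
$$
Each $D^j$ meets at most $2\rho M/(1-\rho)+1\le5\rho M$ of the intervals $D^{j'}$, and $D^{kj}\subset D^k$. So in each of the three averages in (9), at most a fraction $5\rho$ of the pairs intersect.

Let $\mathcal P$ be the finite family of disjoint pairs that occur in (9), and let $\pi^*=([0,1],[2,3])$. If $|A_\pi-A_{\pi^*}|\le\tau$ for all $\pi\in\mathcal P$, each of the three averages is within $\tau+10\rho$ of $A_{\pi^*}$. The right-hand side of (9) is then at most $4(\tau+10\rho)=0.8\eta$, which is impossible. Thus
$$
|A_\pi(Z,u)-A_{\pi^*}(Z,u)|>\tau\quad\text{for some }\pi\in\mathcal P. \tag{10}
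$$

*Step 4: two stretches connect any two shapes.* Suppose that $0$ is interior to neither interval of $\pi=(J,J')$. Then $\chi$ maps $u+e^{-t}J$ affinely onto $\chi(u)+e^{-t-\log\kappa}\zeta_\lambda J$, and likewise for $J'$. By (6) and a shift of $t$,
$$
|A_{\zeta_\lambda\pi}(S_\lambda(Z,u))-A_\pi(Z,u)|\le2\log\bar\lambda/m. \tag{11}
$$
Call two pairs *similar* if an increasing affine map takes one to the other. Let $\pi\in\mathcal P$, listed from left to right, have lengths $p$ and $q$ and a gap of length $g$. Put $\lambda_1=g/q$ and $\lambda_2=p/g$, and define:

- $\pi_1$, the translate of $\pi$ whose second interval starts at $0$;
- $\pi_2$, a translate of $\zeta_{\lambda_1}\pi_1$ contained in $(-\infty,0]$;
- $\pi_3=([-p,0],[g,2g])$, which is a translate of $\pi_2$;
- $\pi_4$, a translate of $\zeta_{\lambda_2}\pi_3=([-p,0],[p,2p])$ contained in $(-\infty,0]$.

The pairs $\pi_2$ and $\pi_4$ are fixed by every $\zeta_\lambda$, and $\pi_4$ is similar to $\pi^*$. With $\omega=(Z,u)$ and $\omega_i=S_{\lambda_i}\omega$, consider the chain
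$$
\begin{aligned}
A_\pi(\omega)&\sim A_{\pi_1}(\omega)\doteq A_{\zeta_{\lambda_1}\pi_1}(\omega_1)\sim A_{\pi_2}(\omega_1)\doteq A_{\pi_2}(\omega)\\
&\sim A_{\pi_3}(\omega)\doteq A_{\zeta_{\lambda_2}\pi_3}(\omega_2)\sim A_{\pi_4}(\omega_2)\doteq A_{\pi_4}(\omega)\sim A_{\pi^*}(\omega).
\end{aligned} \tag{12}
$$
Each link $\doteq$ is an instance of (11). Each link $\sim$ compares two similar pairs at the same marked configuration.

Let $\mathscr S$ consist of $1$ and of the numbers $\lambda_1,\lambda_2$ for all $\pi\in\mathcal P$. Let $\mathcal B_m$ be the set of $(Z,u)$ for which either $u>1-e^{-m}$, or
$$
|A_{\pi'}(Z,u)-A_{\pi''}(Z,u)|>\tau/9
$$
for some similar pairs $\pi',\pi''$ joined by a link $\sim$ in one of the finitely many chains (12).

Take $m_0$ so large that $\rho^2e^{m_0}\ge3$ and the bound in (11) is at most $\tau/9$ on $\mathscr S$. If (ii) failed at $(Z,u)$, we would have $u\le1-e^{-m}$, and all nine links of every chain would have error at most $\tau/9$. This contradicts (10).

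*Step 5: proof of (i).* Dilating a pair by a factor $r$ shifts $t$, and so changes $A_\pi$ by at most $2|\log r|/m$. For a translation by $a$, apply Lemma A.1 to
$$
g_t(u)=\big\langle G_Z(u+e^{-t}J),\,G_Z(u+e^{-t}J')\big\rangle.
$$
By (7), this function has Lipschitz constant at most $4L(1/|J|+1/|J'|)e^t$, whatever $Z$ is. It follows that, for large $m$, each of the finitely many inequalities defining $\mathcal B_m$ holds on a set of $u$ of measure at most $2e^{-\gamma'm}$, with $\gamma'>0$ independent of $Z$ and $m$. Taking $\gamma<\gamma'$ and increasing $m_0$ proves (i). □

### 4.3 *The Upper Bound*

**Proposition 4.4.** *There is an absolute constant $C_0$ such that, for every $d$, every $\Lambda\ge1$ and every $\Lambda$-regular prior,*
$$
E\Big[\frac1{\max_i\theta_i}\Big]\le e^{C_0\Lambda}.
$$

*Proof.* Choose $\xi\ge1$ with $\bar\lambda\le e^\xi$ on $\mathscr S$, and put $q(x)=P(\|Z\|\le e^{-x})$. Let $x=3m\ge3m_0$. On the event $\|Z\|\le e^{-x}$, Lemma 4.3(ii) gives $\lambda\in\mathscr S$ such that $S_\lambda(Z,U)$ belongs to $\mathcal B_m$. The stretched configuration has largest gap at most $e^{\xi-x}$. By Lemmas 4.2 and 4.3(i),
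$$
q(x)\le\#\mathscr S\,e^{\xi(\Lambda+1)}P\big((Z,U)\in\mathcal B_m,\ \|Z\|\le e^{\xi-x}\big)\le\#\mathscr S\,e^{\xi(\Lambda+1)-\gamma x/3}\,q(x-\xi).
$$
For a suitable absolute constant $C_1$, this gives $q(x)\le e^{-2\xi}q(x-\xi)$ whenever $x\ge x_0=C_1\Lambda$. Hence $q(x_0+j\xi)\le e^{-2j\xi}$ for $j\ge0$, and
$$
E[1/\|Z\|]\le e^{x_0}+\sum_{j\ge0}e^{x_0+(j+1)\xi-2j\xi}\le e^{C_0\Lambda}.\qquad□
$$

**Theorem 4.5.** *There is an absolute constant $C$ such that, for every $c\ge1$, every prior in $\mathscr M_c$ satisfies*
$$
P(Y_1=Y_2)\ge e^{-Cc},\qquad E[K_n]\le\exp\big(C\sqrt{c\log n}\big)\quad\text{for all }n\ge1.
$$
*In particular, these bounds hold with $c=1$ throughout $\mathscr M_H$.*

*Proof.* Take nested partitions of $\mathbb R$ into finitely many right-closed intervals that eventually separate any two points. The number of occupied cells increases to $K_n$, and the event that $Y_1,Y_2$ share a cell decreases to $\{Y_1=Y_2\}$. It suffices to prove the bounds for data grouped into $d$ cells, uniformly in $d$.

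Condition (E$_c$) on the grouped data, with $x$ an endpoint of a cell. This shows that the induced prior on $\Delta$ is compatible with $s=0$ and
$$
\mathbb L=\Big\{\ell:\ \textstyle\sum_i\ell_i=0,\ \ |\ell_1+\dots+\ell_j|\le c\text{ for all }j\Big\}.
$$
Summation by parts gives $\sigma(v)=cV(v)$. So by Lemma 3.2, $\Pi(T_vA)\le e^{cV(v)}\Pi(A)$.

This inequality passes to each open face of $\Delta$, because a vector indexed by the categories of the face can be extended without changing $V$, by repeating neighbouring entries. By Lemma 3.3, the prior conditioned on any open face of positive probability is $c$-regular, unless the face is a vertex. The bounds are trivial at a vertex and are preserved by mixing. We may thus assume that the prior is $c$-regular.

By Jensen's inequality and Proposition 4.4,
$$
E\Big[\sum_i\theta_i^2\Big]\ge E\big[(\max_i\theta_i)^2\big]\ge e^{-2C_0c},
$$
which is the first bound.

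The second is trivial if $c\ge\log n$, since $K_n\le n$. Otherwise, let $\beta=\sqrt{c/\log n}<1$ and $\vartheta_i=\theta_i^\beta/\sum_j\theta_j^\beta$. The natural parameter of $\vartheta$ is $\beta w$, so its law is $(c/\beta)$-regular. The expected number of occupied cells given $\theta$ is at most
$$
\sum_i\min(1,n\theta_i)\le n^\beta\sum_i\theta_i^\beta\le\frac{n^\beta}{\max_i\vartheta_i}.
$$
By Proposition 4.4, its mean is at most $n^\beta e^{C_0c/\beta}=\exp((1+C_0)\sqrt{c\log n})$. □

**Corollary 4.6.** *Under any prior in $\mathscr M_c$, $c\ge1$, almost surely $\limsup_n\log K_n/\sqrt{\log n}\le(C+1)\sqrt c$.*

*Proof.* Apply Markov's inequality and the Borel–Cantelli lemma along $n_j=\lfloor e^{j^2}\rfloor$, and use the monotonicity of $K_n$. □

## 5. Priors That Attain the Bound

Consider $2^m$ real points, viewed in increasing order as the leaves of a binary tree of depth $m$. A *Pólya tree* [18] with parameter $a>0$ divides the mass of each node between its two children according to independent $\mathrm{Beta}(a,a)$ variables.

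**Lemma 5.1.** *This prior satisfies (E$_c$) with $c=am$. The chance $\theta_i$ of each leaf satisfies $E[-\log\theta_i]\le m\log2+m/(2a)$.*

*Proof.* For a node $\nu$ containing $n_\nu$ observations, let $F_\nu$ be the predictive distribution function conditional on $\nu$. Let $R_\nu(x)$ count the observations in $\nu$ that are at most $x$, and put $e_\nu=n_\nu F_\nu(x)-R_\nu(x)$. At a leaf, $e_\nu=0$.

Let $\nu$ have left child $\nu'$ and right child $\nu''$. The predictive probability of going left is $p=(n_{\nu'}+a)/(n_\nu+2a)$, and $t=n_\nu p-n_{\nu'}$ satisfies $|t|\le a$. If $x$ is below all the leaves of $\nu''$, then $e_\nu=tF_{\nu'}(x)+e_{\nu'}$. Otherwise $e_\nu=t(1-F_{\nu''}(x))+e_{\nu''}$. By induction, $|e_\nu|\le am$ at the root.

Each of the $m$ splits contributes $\psi(2a)-\psi(a)$ to $E[-\log\theta_i]$, where $\psi$ is the digamma function. By the duplication formula, this equals $\log2+\frac12(\psi(a+\frac12)-\psi(a))$, which is at most $\log2+1/(2a)$. □

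**Theorem 5.2.** *(a) If $1\le c\le\log n$, some prior in $\mathscr M_c$ has $E[K_n]\ge\frac18\,2^{\frac12\sqrt{c\log n}}$.*

*(b) There is a prior in $\mathscr M_H$ under which, almost surely, $\liminf_n\log K_n/\sqrt{\log n}>1/25$.*

*Proof.* (a) Let $m=\lfloor\frac12\sqrt{c\log n}\rfloor$. The claim is trivial if $m=0$. Otherwise take the Pólya tree with $a=c/m$. By Lemma 5.1 it belongs to $\mathscr M_c$, and
$$
E[-\log\theta_i]\le\Big(\frac{\log2}2+\frac18\Big)\log n\le\frac12\log n.
$$
So $\theta_i\ge1/n$ with probability at least $1/2$. Each leaf is then observed with probability at least $\frac12(1-e^{-1})>\frac14$, and $E[K_n]\ge2^m/4$.

(b) For each $m\ge1$, choose a block of $2^m$ points in $(1-\frac1m,1-\frac1{m+1})$. Give block $m$ a Gamma weight $\Gamma_m$ of shape $\alpha_m=1/(3m(m+1))$, and divide it by a Pólya tree with $a=1/(3m)$. Give each of the points $0$ and $1$ a Gamma weight of shape $1/3$. All the variables are independent, and the Gamma variables have unit scale. The shapes sum to one, so the total weight $\Gamma$ is finite. Normalizing by $\Gamma$ defines $Q$.

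We check (H). It is trivial for $x\notin[0,1)$. Let $1-\frac1m\le x<1-\frac1{m+1}$, and let $\nu$ be the root of block $m$. By conjugacy,
$$
(n+1)F_n(x)-R_n(x)=\Big(\frac13+\sum_{k<m}\alpha_k+\alpha_mF_\nu(x)\Big)+e_\nu.
$$
The bracket lies in $[\frac13,\frac23]$, and $|e_\nu|\le\frac13$ by Lemma 5.1. So the prior belongs to $\mathscr M_H$.

Let $W_i$ be the weight of a point of block $m$. We have
$$
E[\log^+(1/\Gamma_m)]\le\frac{\int_0^1(-\log t)\,t^{\alpha_m-1}dt}{\int_0^\infty t^{\alpha_m-1}e^{-t}dt}\le\frac2{\alpha_m}\le12m^2.
$$
With Lemma 5.1, this gives $E[\log^+(1/W_i)]\le15m^2$. With probability at least $1/2$, the average of $\log^+(1/W_i)$ over the block is at most $30m^2$. In that case at least half of its points have $W_i\ge e^{-60m^2}$.

These events are independent across blocks. By the Borel–Cantelli lemma, almost surely for all large $k$ one of them occurs with $k\le m\le2k$. There are then $2^{k-1}$ points of weight at least $e^{-240k^2}$. Given the weights, the probability that one of these points is missed by the first $\lceil e^{241k^2}\rceil$ observations is at most $2^k\exp(-e^{k^2}/\Gamma)$, which is summable. So almost surely, for large $k$, we have $K_n\ge2^{k-1}$ whenever $n\ge e^{241k^2}$. Finally, $\log2/\sqrt{241}>1/25$. □

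Theorems 4.5 and 5.2(b) together prove the order $\sqrt{\log n}$ announced in the introduction.

## 6. The Case of a Finite Horizon

One might expect the lower bound on $P(Y_1=Y_2)$ to follow from the first few instances of (H). No finite number of them is enough.

**Proposition 6.1.** *For every $N\ge2$ and $\epsilon>0$, there is a prior that satisfies the inequalities in (H) for all $n\le N$ and has $P(K_N=N)\ge1-\epsilon$.*

*Proof.* For each $M$, there is a finitely supported random vector of positive integers $\xi_1<\dots<\xi_M$ such that the laws of the subvectors $\xi_A$ and $\xi_{A'}$ are within $1/M$ in $\ell^1$ whenever $\#A=\#A'$. This is a countably additive approximation of a diffuse model in the sense of [7], and it can be obtained as follows.

The families of differences of these laws form a convex subset of a finite sum of $\ell^1$ spaces. If zero were not in its closure, the Hahn–Banach theorem would give bounded functions $g_{A,A'}$ with
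$$
\sum_{A,A'}\big(g_{A,A'}(x_A)-g_{A,A'}(x_{A'})\big)\ge1\quad\text{for all }x_1<\dots<x_M.
$$
By Ramsey's theorem, all these functions are nearly constant on the increasing tuples from some infinite set. This is a contradiction.

Let $\Pi_0$ be the prior under which $Q$ is uniform on $\{\xi_1,\dots,\xi_M\}$, and let $M\to\infty$. Ties among the first $N+1$ observations have probability $o(1)$. Given that $Y^{n+1}$ has no ties, the rank of $Y_{n+1}$ is uniform. Given also this rank, $Y^n$ is a random ordering of $\xi_A$, for an $n$-set $A$ independent of $\xi$. So the law of $Y^n$ depends on the rank by at most $1/M$ in $\ell^1$. Hence, for $n\le N$, the predictive probability of each of the $n+1$ open intervals tends to $1/(n+1)$ in mean.

For a sample $y$ of size $n\le N$, let $v(y)$ be its $\Pi_0$-probability multiplied by the largest violation of the inequalities in (H) at $y$. We have shown that $\sum_yv(y)\to0$.

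It remains to remove the violations. Let $T$ exceed all possible values of $\xi_M$. Let $\Pi_y$ be the Dirichlet process with parameter measure $\frac13(\delta_0+\delta_T+\frac1n\sum_i\delta_{y_i})$. It satisfies (H), with a margin of $1/3$ on both sides for $0\le x<T$. It gives $y$ probability at least $p_N=(3N)^{-N}/N!$.

After multiplication by the probability of the sample, the inequalities in (H) are linear in the prior. They hold trivially for $x\notin[0,T)$. Therefore they hold for all $n\le N$ under the normalization of
$$
\Pi_0+\frac3{p_N}\sum_yv(y)\,\Pi_y.
$$
The added mass tends to zero, so $P(K_N=N)\to1$. □

## 7. Comparison with Related Models

### 7.1 *Other Choices of $\mathbb L$*

The growth of $K_n$ depends strongly on the shape of $\mathbb L$. The representation invariant set in [11, Cor. 4.10] allows the predictive probability of *every event* to differ from its frequency by $c/n$. Under this constraint a new value has probability at most $c/n$, so $E[K_n]\le1+c(1+\log n)$. This is the logarithmic growth of the Dirichlet process, which underlies the IDM.

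The set $\mathbb L_{SYM}$ only constrains *single points*. On the real line this constraint is satisfied by every prior on continuous distributions, for which $K_n=n$.

Property (E$_c$) constrains *half-lines*. Its growth rate $\exp(\Theta(\sqrt{c\log n}))$, for $1\le c\le\log n$, lies between these two. In particular, $E[K_n]\ge n^\alpha$, for a fixed $\alpha>0$, requires $c$ to be at least of order $\log n$.

### 7.2 *Differentially Private Counting*

A $\Lambda$-regular density is a noise distribution that makes partial sums $\Lambda$-differentially private. The Pólya tree of Section 5 is the analogue of the binary tree mechanism [19]. Bairaktari, Dahl and Larsen [14] and Harrison and Leeman [15] recently proved that the maximum error in releasing $d$ partial sums is at least of order $\log^2d/\Lambda$.

For regular additive noise, Proposition 4.4 contains this bound. Let $\Omega=\max_iw_i-\min_iw_i$, and apply the proposition to $\beta w$. Jensen's inequality gives $\log d-\beta E[\Omega]\le C_0\Lambda/\beta$ for $\beta\le\Lambda$. For $\log d\ge2C_0$, the choice $\beta=2C_0\Lambda/\log d$ yields $E[\Omega]\ge\log^2d/(4C_0\Lambda)$.

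The proofs in [14, 15] use a fixed tree on the $d$ coordinates and control the whole range of the noise. Our problem concerns only the coordinates close to the maximum. These can be a small random subset of an arbitrarily large set, so the bound has to be independent of $d$. The colouring (5) takes the place of the fixed tree.

## 8. Conclusions

We have shown that the agreement between near-ignorance priors and NPI observed in [11] extends to all samples, once the conjugate priors are replaced by a multivariate bounded derivative model. For real-valued data, one-step-ahead NPI with closed intervals is also the envelope of a fixed set of countably additive priors. Every prior in this set gives a tie a probability bounded below by an absolute constant. The largest expected number of distinct values among $n$ observations is $\exp(\Theta(\sqrt{\log n}))$.

Three questions remain open: (1) the smallest value of $P(Y_1=Y_2)$ over $\mathscr M_H$; (2) the constant in the exponent, for which our upper and lower bounds are far apart; (3) the corresponding growth rate for observations in $\mathbb R^k$, with orthants or half-spaces in place of half-lines.

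## Appendix A. Averages over Scales

Averages over scales, taken at a typical point, are almost unchanged by a translation of the window. This principle is familiar from the theory of tangent measures [20]. We need the following quantitative form.

**Lemma A.1.** *Let $g_t(u)\in[-1,1]$ be jointly measurable, and let $g_t$ be $L'e^t$-Lipschitz on $\mathbb R$. For $a\in\mathbb R$ and $m>0$, put*
$$
\Psi(u)=\int_m^{2m}\big(g_t(u+ae^{-t})-g_t(u)\big)\,dt,\qquad C'=6|a|+2L'.
$$
*If $U$ is uniform on $(0,1)$, then for all $x>0$,*
$$
P(|\Psi(U)|>2|a|+x)\le2\exp\Big(-\frac{x^2}{16C'^2m}\Big).
$$

*Proof.* Let $h_t(u)$ be the integrand, and let $\mathsf E_j$ denote averaging over the dyadic intervals of length $2^{-j}$. The integral of $h_t$ over any interval is at most $2|a|e^{-t}$ in absolute value. So $|\mathsf E_jh_t|\le2|a|2^je^{-t}$, and in particular $|\mathsf E_0\Psi|\le2|a|$. Also, $h_t$ is $2L'e^t$-Lipschitz. These two facts give
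$$
|\mathsf E_{j+1}h_t-\mathsf E_jh_t|\le\min\big(6|a|2^je^{-t},\ 2L'2^{-j}e^t\big)\le C'e^{-|t-j\log2|}.
$$
The martingale $\mathsf E_j\Psi(U)$ converges to $\Psi(U)$, and its increments are bounded by $c_j=C'\int_m^{2m}e^{-|t-j\log2|}dt$. We have $c_j\le2C'$ and $\sum_jc_j\le4C'm$, so $\sum_jc_j^2\le8C'^2m$. The Azuma–Hoeffding inequality completes the proof. □
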